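# The Team Order Game with Reserves: Computing the Value Is EXP-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two teams simultaneously name line-ups for $n$ independent matches, and the first team wins the competition if it wins a majority of them. The input is the matrix of pairwise winning probabilities. If each roster has exactly $n$ players, ordering them uniformly at random is known to be an equilibrium. We study rosters that may contain any number of reserves.

Our main result is that computing the equilibrium winning probability is EXP-complete, so, unconditionally, it has no polynomial-time algorithm. The reduction uses four probability values, two of which are exponentially small. Even when all probabilities are 0 or 1, it is NP-hard for every fixed $\varepsilon>0$ to distinguish an equilibrium winning probability of at most $\varepsilon$ from one of at least $1/2-\varepsilon$. In contrast, a linear program locates the target number of wins at which this probability crosses $1/2$, up to $\varepsilon$ in probability and $O_\varepsilon(1)$ in the target.

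## 1 Introduction

Many competitions between groups are decided by contests between individuals. A tennis club fields players against those of a rival club, and a party assigns candidates to constituencies. In such settings a team cares about its probability of winning enough contests, rather than the expected number that it wins.

Aziz, Gan, Lisowski and Pourmiri [3] formalized the best-response version of this task as Team Order. They gave a polynomial-time algorithm for winning probabilities in a set $\{\alpha,\beta,0\}$. They also gave an additive approximation scheme when the fractional probabilities are bounded away from 0 and 1. They present these results as a step towards understanding equilibria.

In their model everybody on the roster plays, and they show that uniformly random orders form an equilibrium. Most teams, however, have more players than places. A captain then has to decide who plays, and the right choice depends on whom the opponent leaves out. We add this one feature to the model and ask:

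> *How hard is it to play a team competition optimally when both teams have reserves? What can be learned efficiently about the equilibrium winning probability?*

**Contributions.** We call the equilibrium winning probability the *value*. Our main result is that comparing the value with a given number is EXP-complete (Theorem 3). This holds for the majority target, with probabilities in $\{0,\eta,\beta,1\}$, where $\eta$ and $\beta$ are exponentially small and written in binary. Under Turing reductions the three values $\{0,\eta,1\}$ suffice, although best responses to fixed line-ups are then easy. Unless EXP = PSPACE, strategies that are optimal to exponential precision cannot always be sampled by polynomial-size circuits (Corollary 1).

We then turn to constant precision. Even for probabilities in $\{0,1\}$, it is NP-hard to distinguish value at most $\varepsilon$ from value at least $1/2-\varepsilon$ (Theorem 4). Hence the value has no additive approximation scheme unless P = NP. The hardness survives a change of the target by $\Omega_\varepsilon(\sqrt n)$ matches.

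For this robust statement, both $1/2$ and the order $\sqrt n$ are best possible. We show this by rounding the equilibrium for the expected number of wins (Theorem 2). Together the two results give a dichotomy (Corollary 2).

## 2 Related Work

**Team Competitions.** Tang et al. [19] study the design of competitions with ordered line-ups. Uniformly random orders appear as equilibria in Hamilton and Romano [11], Konishi et al. [15] and Aziz et al. [3]. Jin et al. [13] allow more players than rounds in a sequential competition and study the use of weak players. Aziz et al. also prove NP-completeness for choosing one line-up against many opposing teams. Our game has one opponent and simultaneous moves.

**Colonel Blotto Games.** Zero-sum games with a bilinear payoff over tractable polytopes can be solved in polynomial time [1, 12]. The linear program of Section 4 is an instance of that method. Behnezhad et al. [4] consider the probability of reaching a target in Blotto games, and prove EXP-completeness for a generalization with general utility functions.

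**Succinct Games.** Computing the value of a zero-sum game whose payoffs are given by a circuit is EXP-complete [8, 9]. Additive approximation to inverse-polynomial precision lies in promise-$S_2^p$ [9], so EXP-hardness cannot be expected at that precision. Our input contains no circuit, only a matrix of probabilities, and either team can make the pairing uniformly random.

**Proof Techniques.** Lemma 1 recasts as a linear system the low-degree curve technique of Feige and Kilian [7], using Shen's linearization [18]. Section 6 uses Khot's smooth Label Cover [14], which Guruswami et al. [10] applied to geometric optimization.

## 3 The Team Order Game with Reserves

An instance consists of the following.

- Rosters of $N_1$ and $N_2$ players for teams 1 and 2, and a number of matches $n\le\min(N_1,N_2)$.
- A rational probability $p_{ij}$ that player $i$ of team 1 beats player $j$ of team 2. As in [3], the instance is *degenerate* if every $p_{ij}$ is 0 or 1.

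Each team names an ordered list of $n$ distinct players. These players are *fielded* and the others are *benched*. Players in the same position meet, and the matches are independent.

Let $X$ be the number of wins of team 1. For a real target $t$, let $\mathrm{val}(t)$ be the value, in mixed strategies, of the zero-sum game with payoff $\Pr[X\ge t]$. We write $L=\lfloor n/2\rfloor+1$ and $\mathrm{val}=\mathrm{val}(L)$.

> **Line-Up Value**
>
> *Input:* An instance and a rational number $\tau$.
>
> *Question:* Is $\mathrm{val}\ge\tau$?

**Proposition 1.** *The value is unchanged if the teams choose only sets $S$ and $T$ of $n$ players, which are then paired by a uniformly random bijection.*

*Proof.* If one team orders its set uniformly at random, the pairing is uniform whatever order the other team uses. Hence each team can secure the value of the game on sets. ∎

We work with sets from now on, and write $u(S,T)=\Pr[X\ge L]$.

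**Example 1.** Let $n=3$, and let team 1 consist of $a,b,c$. Team 2 has three players who lose only to $a$ and three who lose only to $b$. Every selection gives $\mathbf E X=1$. If team 2 fields three players of one kind, then $X=1$ and team 2 wins with certainty. If it mixes the two kinds, team 1 wins with probability $1/3$.

We will use the following special case of the combinatorial central limit theorem. Here $\Phi$ is the standard normal distribution function.

**Theorem 1** (Chen and Fang [5]). *Fix $S,T$ with $n\ge2$. Obtain $(d_{ij})$ from $(p_{ij})_{S\times T}$ by subtracting the row and column averages and adding the overall average. Then $\mathbf EX=\frac1n\sum p_{ij}$ and*

$$\sigma^2=\mathbf{Var}X=\frac1n\sum p_{ij}(1-p_{ij})+\frac1{n-1}\sum d_{ij}^2 .$$

*If $\sigma>0$, then $\sup_t|\Pr[X\le t]-\Phi((t-\mathbf EX)/\sigma)|=O(1/\sigma)$, with an absolute constant.*

## 4 Tractable Variants

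If the payoff is the expected number of wins, the value of the game is

$$v=\max_x\min_y\ \frac1n\sum_{i,j}x_ip_{ij}y_j .$$

Here $x\in[0,1]^{N_1}$ and $y\in[0,1]^{N_2}$ have coordinate sum $n$. Linear programming finds $v$ and optimal $x,y$ in polynomial time. A suitable rounding of $x$ and $y$ gives the following bounds, proved in the Appendix.

**Theorem 2.** *For every $\varepsilon>0$ there is a constant $C$ such that, in every instance,*

1. *$\mathrm{val}(v-C)\ge\frac12-\varepsilon$ and $\mathrm{val}(v+C)\le\frac12+\varepsilon$;*
2. *$\mathrm{val}(v-C\sqrt n)\ge1-\varepsilon$ and $\mathrm{val}(v+C\sqrt n)\le\varepsilon$.*

*Each team secures its bounds with one strategy, which does not depend on $\varepsilon$ and can be sampled in expected polynomial time.*

## 5 EXP-Completeness of Line-Up Value

**Theorem 3.** *Line-Up Value is EXP-complete under polynomial-time many-one reductions. This holds even if all probabilities lie in $\{0,\eta,\beta,1\}$, with $\eta,\beta$ given in binary, and $|\mathrm{val}-\tau|$ is at least inverse exponential in a polynomial of the input size. With probabilities in $\{0,\eta,1\}$, the problem is EXP-hard under polynomial-time Turing reductions.*

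### 5.1 High-level Ideas

Since the pairing is random, a reduction cannot decide who meets whom. We therefore encode information in who is benched.

Team 2 benches players who spell out a solution of a constraint system, because this leaves the largest number of specialists of team 1 with nobody to beat. Team 1 wants to bench only such useless specialists, so it has to guess part of the solution.

An error-correcting code turns this guessing game into a covering linear program of exponential size. The simulation has exponentially small error. We therefore need a linear program that still encodes a computation when its constraints are slightly violated.

### 5.2 Preliminary Results

Both lemmas below are proved in the Appendix.

**Lemma 1.** *Fix a language in EXP. From an input word one can compute in polynomial time a rational $\delta_0>0$ and a circuit that lists $2^\ell$ equations of the form $y''=y+y'$ in $2^\ell$ variables, one of which is called $y^*$, such that:*

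- *if the word is in the language, there is a 0/1 solution with $y^*=1$;*
- *otherwise, every nonnegative vector that satisfies each equation to within $\delta_0$ has $y^*<1$.*

A *guessing game* has $m$ cells, an alphabet of size $A\ge2$, and an integer $j$ with $2\le j<m$. A *literal* is a cell together with a symbol. A *pair* consists of two literals on distinct cells, and the input says which pairs are *forbidden*. An *assignment* has one literal on each cell. It is a *solution* if it contains no forbidden pair, and we require that a solution exists.

The hider picks a solution. Simultaneously, the seeker picks $j$ literals on distinct cells. The seeker wins if all of them belong to the solution. Let $g$ be the seeker's equilibrium winning probability.

**Lemma 2.** *Fix a language in EXP. From an input word one can compute in polynomial time a guessing game and rationals $g_0<g_1$ such that $g=g_1$ if the word is in the language, and $g\le g_0$ otherwise.*

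### 5.3 The Reduction

**Lemma 3.** *Given a guessing game and rationals $\delta\in(0,\frac1{10})$ and $\beta\in(0,1]$, one can construct in polynomial time an instance with probabilities in $\{0,\eta,\beta,1\}$ such that*

$$|\mathrm{val}/Z-g|\le3\delta ,$$

*where $Z>0$ depends only on $m,A,j,\delta,\beta$. Moreover, one can compute in polynomial time a choice of $\beta$ and a rational $Z_0$ with $Z_0\le Z\le(1+\delta)Z_0$.*

*Proof.* Let $r$ be the least integer with $(3/2)^r\ge2A^m/\delta$. Put

$$Q=r\binom m2A^2,\qquad q=Q-r\binom m2,\qquad b=r\binom j2,\qquad K=10mQ,$$

$$n=m(A-1)K,\qquad f=n+b-Q,\qquad t=L-q,\qquad \eta=\frac{\delta(\beta/n)^Q}{n2^n}.$$

Since $n\ge90Q$, we have $n/3\le t\le n-Q\le f\le n$.

Team 2 has $K$ *clones* of each literal, so it benches $mK$ players. Team 1 has $f$ *fillers* and $r$ *scouts* for each pair. This makes $Q$ scouts in all, so team 1 benches $b$ players. The probabilities are as follows.

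- A filler beats every opponent with probability $\eta$.
- Order the two literals of each pair by their cells. A scout of the pair beats clones of the first literal with probability 1, and clones of the second with probability $\beta$. These clones are its *victims*.
- Against anyone else, a scout wins with probability $\eta$ if its pair is forbidden, and with probability 0 otherwise.

A scout's win against a victim is a *main* win. All other wins are *lucky*.

**Payoffs against assignments.** For an assignment $\alpha$, let $T_\alpha$ bench all clones of the literals of $\alpha$. A scout is *idle* if its pair lies in $\alpha$, and *active* otherwise. There are $q$ active scouts.

Let $\kappa$ be the probability that all active scouts, if fielded, obtain main wins. It does not depend on the other fielded players. It does not depend on $\alpha$ either, since permuting the alphabet in each cell preserves the probabilities of main wins. The active scouts can be given distinct victims, so $\kappa\ge(\beta/n)^Q$. Define

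$$Z=\kappa\binom ft\eta^t .$$

Against $T_\alpha$ there are at most $q$ main wins, and more than $t$ lucky wins occur with probability at most $2^n\eta^{t+1}$. Outside that event, team 1 needs exactly $q$ main wins and $t$ lucky wins.

Let $F$ count the fillers and the idle scouts of forbidden pairs in $S$. If $S$ contains every active scout, this outcome has probability $\kappa\binom Ft\eta^t(1-\eta)^{F-t}$. Otherwise it is impossible. By the choice of $\eta$,

$$\left|\frac{u(S,T_\alpha)}Z-\mathbf 1[S\text{ contains every active scout}]\cdot\frac{\binom Ft}{\binom ft}\right|\le\delta. \tag{1}$$

Since $t\ge n/3$, we also have

$$\binom{F+1}t\ge\frac32\binom Ft\qquad\text{for }F<n. \tag{2}$$

**Other selections of team 2.** We claim that if $T$ is not of the form $T_\alpha$, then some $q+1$ scouts have distinct victims in $T$.

Call a literal *depleted* if fewer than $Q$ of its clones are fielded. At most $m$ literals are depleted, because $(m+1)(K-Q)>mK$. All scouts whose pair has a non-depleted literal can greedily be given distinct victims among the clones of non-depleted literals.

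If the depleted literals do not form an assignment, they contain fewer than $\binom m2$ pairs, and at least $q+r$ scouts are served. If they form an assignment $\alpha$, then $q$ scouts are served. As $T\ne T_\alpha$, some clone of a literal of $\alpha$ is fielded, and it serves one more scout. This proves the claim.

Let $S_0$ bench $b$ fillers. Team 1 wins if these $q+1$ scouts meet and beat their victims and $t-1$ specified fillers win. Since $Z\le2^n\eta^t$,

$$\frac{u(S_0,T)}Z\ge\frac{(\beta/n)^Q\eta^{t-1}}{2^n\eta^t}\ge\frac1\delta. \tag{3}$$

**Upper bound.** Let team 2 play $T_\alpha$, with $\alpha$ drawn from an optimal strategy of the hider. As $\alpha$ is a solution, $F$ counts only fillers. If $S$ benches at least $r$ fillers, then (1) and (2) give $u/Z\le2\delta$.

Otherwise $S$ benches more than $b-r$ scouts. They belong to at least $\binom j2$ pairs, which involve at least $j$ literals. The indicator in (1) vanishes unless all these literals lie in $\alpha$, an event of probability at most $g$. Hence $\mathrm{val}/Z\le g+2\delta$.

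**Lower bound.** For each assignment $\alpha$, let $S_\alpha$ bench the scouts of $\binom j2$ pairs in $\alpha$. If $\alpha$ contains a forbidden pair, we keep the scouts of one such pair fielded, which is possible because $j<m$. Team 1 plays as follows.

- With probability $1-2\delta$, it draws an optimal guess of the seeker and benches the scouts of the pairs in that guess.
- With probability $\delta$, it plays $S_\alpha$ for a uniformly random assignment $\alpha$.
- With probability $\delta$, it plays $S_0$.

Consider any selection $T$. If $T=T_\alpha$ for a solution $\alpha$, the first option contributes at least $(1-2\delta)(g-\delta)\ge g-3\delta$ to the expectation of $u/Z$.

If $T=T_\alpha$ for an assignment that is not a solution, then $S_\alpha$ has $F\ge f+r$. The second option contributes at least $\delta A^{-m}((3/2)^r-\delta)\ge1$.

For every other $T$, the third option contributes at least 1 by (3). Hence $\mathrm{val}/Z\ge g-3\delta$.

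**Computing $Z$.** Take $\beta=\delta n^{-Q}$ and fix any $\alpha$. Direct each active scout to its first literal if that literal is outside $\alpha$, and to its second literal otherwise. Let $q'$ scouts be directed to their second literal, and let $c_\lambda$ scouts be directed to literal $\lambda$. The pairings that follow these directions contribute

$$\kappa_0=\beta^{q'}\,\frac{(n-q)!}{n!}\prod_\lambda\frac{K!}{(K-c_\lambda)!}\ \ge\ \beta^{q'}n^{-Q}$$

to $\kappa$. All other pairings together contribute at most $\beta^{q'+1}\le\delta\kappa_0$. So $Z_0=\kappa_0\binom ft\eta^t$ is as required. All numbers used have polynomially many bits. ∎

*Proof of Theorem 3.* The payoff matrix has exponential size and can be computed in exponential time. Linear programming therefore puts the problem in EXP.

For hardness, apply Lemma 2, and then Lemma 3 with $\delta=(g_1-g_0)/20$ and the computed $\beta$. Then $|\mathrm{val}/Z_0-g|\le5\delta$. The threshold $\tau=Z_0(g_0+g_1)/2$ separates the two cases with margin at least $5\delta Z_0$.

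For three probability values, take $\beta=1$ and $\delta=A^{-j}(g_1-g_0)/100$. Apply Lemma 3 also to the guessing game with the same $m,A,j$ and no forbidden pairs, whose value is $A^{-j}$. The two instances have the same $Z$, which is at least inverse exponential. Binary search with the oracle approximates both values, and their ratio determines $g$ to within $(g_1-g_0)/3$. ∎

By the time hierarchy theorem, Line-Up Value is not in P. The margin also limits how concisely good strategies can be described.

**Corollary 1.** *Unless EXP = PSPACE, there is no polynomial $p$ such that, for every instance $I$ and every $\varepsilon\in(0,1)$, team 1 has an $\varepsilon$-optimal strategy sampled by a circuit of size $p(|I|+\log(1/\varepsilon))$.*

*Proof.* In polynomial space we can enumerate all such circuits and compute the payoff that each one guarantees. With $\varepsilon$ below the margin in Theorem 3, this decides an EXP-hard problem. ∎

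## 6 Approximating the Value

The preceding reduction relies on very unlikely events. The next one has a constant gap, and every individual match has a certain outcome.

**Theorem 4.** *For every $\varepsilon\in(0,\frac14)$ there is $c>0$ such that, on degenerate instances with $n$ odd, it is NP-hard to distinguish*

$$\mathrm{val}(L+c\sqrt n)\ge\tfrac12-\varepsilon\qquad\text{from}\qquad \mathrm{val}(L-c\sqrt n)\le\varepsilon .$$

*In particular, approximating the value within any additive constant below $1/4$ is NP-hard.*

The proof enlarges Example 1. If team 2 fields players of many kinds, the random pairing creates so much variance that the competition is nearly a coin toss. If it fields players of one kind, team 1 needs a good Label Cover labeling to have a chance.

A Label Cover instance is a biregular bipartite graph $(U,W,E)$ with a map $\pi_{uw}:\Sigma_U\to\Sigma_W$ on each edge. A labeling satisfies $uw$ if $\pi_{uw}$ sends the label of $u$ to that of $w$. For every $\gamma>0$ there are constant alphabets for which it is NP-hard to distinguish satisfiable instances from those in which every labeling satisfies at most a $\gamma$ fraction of the edges [2, 6, 17].

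For any constant $J$, we may also assume *smoothness* [14]: for each $u$ and all labels $a\ne a'$, a random neighbor $w$ has $\pi_{uw}(a)=\pi_{uw}(a')$ with probability at most $1/J$.

To obtain this, replace $U$ by $U^J$. Join $(u_1,\dots,u_J)$ to $(i,w,u_{-i})$ whenever $u_iw\in E$, and project a tuple of labels $a$ to $(\pi_{u_iw}(a_i),a_{-i})$. Two distinct tuples can collide for at most one $i$. Fixing $(i,u_{-i})$ recovers the original instance, so the gap is preserved.

### The Construction

We prove the theorem with errors $O(\varepsilon)$, where $1/\varepsilon$ is a large integer. Take $J=\varepsilon^{-6}$ and $\gamma=J^{-3}$. Let $R=|\Sigma_U|$, and let $D$ be the degree of the vertices in $W$. By taking disjoint copies, assume that $|U|\ge DR$.

A *class* is a pair $(w,h)$ with $w\in W$ and $h:\Sigma_W\to\{\pm1\}$. Let $M$ be the number of classes, and put

$$B=\varepsilon^{-5}R|U|M,\qquad s=BD,\qquad\theta=\varepsilon^2s,\qquad G=2BR|U| .$$

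Let $N=5^d$ be the least power of 5 that is at least $40s^2$. Give the classes distinct codes in $\mathbb F_5^d$.

A *type* is a class together with an affine function $z:\mathbb F_5^d\to\mathbb F_5$. If the class has code $(c_1,\dots,c_d)$, the *shift* of the type is $\varphi(\xi)=z(\xi)+\sum_ic_i\xi_i^2$. Team 2 has $n$ players of each type.

A *squad* of team 1 has five members, numbered $0,\dots,4$, an index $\xi\in\mathbb F_5^d$, and a *strength* against each class. If the strength is $k$, member $i$ beats a type of that class exactly when $(i+\varphi(\xi))\bmod5\in\{0,\dots,k-1\}$. Thus exactly $k$ members beat the type. Team 1 consists of the following players.

- There are $N$ *noise squads*, with distinct indices and strength 2 against every class.
- There are $G$ *label squads*, also with distinct indices: $B$ squads for each $(u,a,\omega)\in U\times\Sigma_U\times\{\pm1\}$. Their strength against $(w,h)$ is $1+\omega h(\pi_{uw}(a))$ if $uw\in E$, and 1 otherwise.
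- There are $f=N+3B|U|-4\theta+1$ *champions*, who beat everyone.

Set $n=f+5N+5B|U|$ and $\mu=f+2N+B|U|$. Then $n$ is odd, $L=\mu+2\theta$, and $n\le7N\le1400s^2$. In particular $\theta\ge\varepsilon^2\sqrt n/38$. It suffices to bound $\mathrm{val}(\mu+3\theta)$ in the satisfiable case and $\mathrm{val}(\mu+\theta)$ in the other case.

### Part 1. When the instance is satisfiable

Let $a(u)$ and $b(w)$ be a satisfying labeling. Team 1 picks a uniform sign $\omega$. It fields all champions, all noise squads, and the squads $(u,a(u),\omega)$ for $u\in U$. Exactly $\mu+\omega s\,h(b(w))$ of these players beat any given type of class $(w,h)$.

Fix $T$. Given $\omega$, the mean of $X$ is $\mu+\omega\Delta$, where $\Delta$ is the average of $s\,h(b(w))$ over $T$. Let $\sigma_\omega$ be the standard deviation.

The matrices for the two signs differ in at most $5B|U|$ rows, and double centering is an orthogonal projection. Theorem 1 therefore gives

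$$|\sigma_+-\sigma_-|\le\sqrt{10B|U|}\le\theta .$$

**Case 1: $\sigma_+>\varepsilon s$.** Then $\theta/\sigma_+\le\varepsilon$ and $|\sigma_-/\sigma_+-1|\le\varepsilon$. By Theorem 1,

$$\Pr[X\ge\mu+3\theta\mid\omega]\ge\Phi\!\left(\frac{\omega\Delta-3\theta}{\sigma_\omega}\right)-O(\varepsilon)\ge\Phi\!\left(\frac{\omega\Delta}{\sigma_+}\right)-O(\varepsilon).$$

The second step uses that $\Phi'(x)$ and $x\Phi'(x)$ are bounded. Averaging over $\omega$ gives $\frac12-O(\varepsilon)$.

**Case 2: $\sigma_+\le\varepsilon s$.** We first show that one class makes up at least $3/4$ of $T$. For a degenerate matrix, the variance formula can be rewritten as

$$\sigma_+^2=\frac1{4n^2(n-1)}\sum_{i,i'\in S}\ \sum_{j,j'\in T}(p_{ij}-p_{ij'}-p_{i'j}+p_{i'j'})^2 .$$

Suppose $j$ and $j'$ have different classes. Their shifts differ by a nonzero quadratic polynomial, which is nonzero on at least $3N/5$ indices by the Schwartz–Zippel lemma. Each noise squad with such an index has a member with $p_{ij}-p_{ij'}=1$ and a member with $p_{ij}-p_{ij'}=-1$. So $(j,j')$ contributes at least $8(3N/5)^2$ to the sum.

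If no class made up $3/4$ of $T$, there would be at least $n^2/4$ such ordered pairs. This would give $\sigma_+^2\ge(3N/5)^2/(2n)\ge N/40\ge s^2$, a contradiction.

It follows that $|\Delta|\ge s/2$. For one of the two signs, the mean is at least $\mu+s/2$ and the standard deviation is at most $2\varepsilon s$. By Chebyshev's inequality, that sign reaches $\mu+3\theta$ with probability $1-O(\varepsilon)$.

Together the two cases show that $\mathrm{val}(\mu+3\theta)\ge\frac12-O(\varepsilon)$.

### Part 2. When every labeling satisfies at most a $\gamma$ fraction

Team 2 picks a uniformly random type and fields its $n$ players. Fix $S$, and condition on the class $(w,h)$.

The shifts at distinct indices are uniform and pairwise independent, and each index belongs to at most two squads. A fully fielded squad contributes a constant to $X$, and at most $5G$ players are benched. The conditional variance is therefore $O(G)$. So $X$ exceeds its conditional mean by $\theta/2$ or more with probability $O(G/\theta^2)=O(\varepsilon)$.

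Let $e$ be the number of benched champions and noise players. Then $5B|U|+e$ label players are fielded. Let $x(u,a)\in[-1,1]$ be the number fielded from the squads $(u,a,+1)$ minus the number fielded from the squads $(u,a,-1)$, divided by $5B$. The conditional mean is at most

$$\mu-\frac e5+sY,\qquad\text{where}\qquad Y=\mathop{\mathbf E}_{u\sim w}\sum_ax(u,a)\,h(\pi_{uw}(a)),$$

and $u\sim w$ denotes a random neighbor.

We have $|Y|\le R$ and $sR\le B|U|$. Hence, if $e>5B|U|$, the conditional mean is at most $\mu$ and we are done. Otherwise $\ell(u)=\sum_a|x(u,a)|$ has average at most 2.

Define vectors $x_{uw}\in\mathbb R^{\Sigma_W}$ by $x_{uw}(b)=\sum_{a:\pi_{uw}(a)=b}x(u,a)$. Write $\mathbf E_{u\sim w}\,x_{uw}=\nu_w+\nu'_w$, where $\nu_w$ collects the vertices with $\ell(u)\le J$ and $\nu'_w$ collects the others. Since $h$ is uniform,

$$\mathbf E|Y|\le\mathbf E\|\nu_w\|_2+\mathbf E\|\nu'_w\|_2 .$$

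For the first term, label $w$ by a coordinate at which $|\nu_w|$ is largest. Give each $u$ with $\ell(u)\le J$ a random label that equals $a$ with probability at least $|x(u,a)|/J$. In expectation this satisfies at least an $\mathbf E\|\nu_w\|_\infty/J$ fraction of the edges, so $\mathbf E\|\nu_w\|_\infty\le J\gamma$. As $\|\nu_w\|_1\le J$, we get $\mathbf E\|\nu_w\|_2^2\le J^2\gamma=1/J$.

For the second term, let $\ell(u)>J$. Smoothness gives

$$\mathop{\mathbf E}_{w\sim u}\|x_{uw}\|_2^2\le\ell(u)+\ell(u)^2/J\le2\ell(u)^2/J .$$

By biregularity and the triangle inequality, $\mathbf E\|\nu'_w\|_2\le2\sqrt{2/J}$.

Thus $\mathbf E|Y|\le4/\sqrt J=4\varepsilon^3$, and Markov's inequality gives $\Pr[sY\ge\theta/2]\le8\varepsilon$. Hence $\mathrm{val}(\mu+\theta)=O(\varepsilon)$, which proves Theorem 4. ∎

**Corollary 2.** *Fix $0<a<b<1$ and $c>0$, none of them equal to $\frac12$. Consider the problem of distinguishing $\mathrm{val}(L+n^c)\ge b$ from $\mathrm{val}(L-n^c)\le a$. It can be solved in polynomial time if $a<\frac12<b$ or $c>\frac12$. In all other cases it is NP-hard or coNP-hard, even on degenerate instances.*

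*Proof.* In the tractable cases, Theorem 2 shows that for large $n$ the first alternative forces $v>L$ and the second forces $v<L$. For bounded $n$ the payoff matrix has polynomial size.

If $c<\frac12$ and $b<\frac12$, apply Theorem 4. If $c<\frac12$ and $a>\frac12$, apply it with the teams exchanged, using that $n$ is odd. ∎

## 7 Conclusion

Reserves turn a game with a uniform equilibrium into one whose value is EXP-complete to compute. Linear programming still identifies the favorite, up to a constant number of matches and a small error in probability. Estimating the size of the favorite's advantage is NP-hard.

Three questions remain. First, our EXP-hardness proof needs exponentially small probabilities, and we do not know whether the exact problem stays EXP-hard on degenerate instances. Second, both reductions use many reserves, so short benches may be easier. Third, Theorem 2 moves the target slightly, and it is open whether additive error $1/4+\varepsilon$ can be achieved at the exact target.

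## References

1. A. Ahmadinejad, S. Dehghani, M. Hajiaghayi, B. Lucier, H. Mahini, S. Seddighin. From duels to battlefields: Computing equilibria of Blotto and other games. *Mathematics of Operations Research*, 2019.
2. S. Arora, C. Lund, R. Motwani, M. Sudan, M. Szegedy. Proof verification and the hardness of approximation problems. *JACM*, 1998.
3. H. Aziz, J. Gan, G. Lisowski, A. Pourmiri. The Team Order Problem: Maximizing the probability of matching being large enough. arXiv:2605.21234.
4. S. Behnezhad, A. Blum, M. Derakhshan, M. Hajiaghayi, C. Papadimitriou, S. Seddighin. Optimal strategies of Blotto games: Beyond convexity. *EC*, 2019.
5. L. H. Y. Chen, X. Fang. On the error bound in a combinatorial central limit theorem. *Bernoulli*, 2015.
6. U. Feige. A threshold of ln n for approximating set cover. *JACM*, 1998.
7. U. Feige, J. Kilian. Making games short. *STOC*, 1997.
8. J. Feigenbaum, D. Koller, P. Shor. A game-theoretic classification of interactive complexity classes. *Structure in Complexity Theory*, 1995.
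9. L. Fortnow, R. Impagliazzo, V. Kabanets, C. Umans. On the complexity of succinct zero-sum games. *Computational Complexity*, 2008.
10. V. Guruswami, P. Raghavendra, R. Saket, Y. Wu. Bypassing UGC from some optimal geometric inapproximability results. *ACM Transactions on Algorithms*, 2016.
11. J. Hamilton, R. Romano. Equilibrium assignment of players in team matches: Game theory for tennis coaches. *Economic Inquiry*, 1998.
12. N. Immorlica, A. T. Kalai, B. Lucier, A. Moitra, A. Postlewaite, M. Tennenholtz. Dueling algorithms. *STOC*, 2011.
13. K. Jin, P. Tang, S. Chen. On the power of dominated players in team competitions. *AAMAS*, 2016.
14. S. Khot. Hardness results for coloring 3-colorable 3-uniform hypergraphs. *FOCS*, 2002.
15. H. Konishi, C.-Y. Pan, D. Simeonov. Equilibrium player choices in team contests with multiple pairwise battles. *Games and Economic Behavior*, 2022.
16. W. G. Madow. On the theory of systematic sampling, II. *Annals of Mathematical Statistics*, 1949.
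17. R. Raz. A parallel repetition theorem. *SIAM Journal on Computing*, 1998.
18. A. Shen. IP = PSPACE: Simplified proof. *JACM*, 1992.
19. P. Tang, Y. Shoham, F. Lin. Team competition. *AAMAS*, 2009.

## Appendix

### Proof of Theorem 2

By symmetry, and after increasing $C$ by 1, it suffices to prove the two lower bounds. We may assume $n\ge2$. Let $x$ be optimal in the definition of $v$, and put $a_i=\min(x_i,1-x_i)$.

**The strategy.** Split the roster greedily into blocks $B_1,\dots,B_k$ whose weights $a(B_l)=\sum_{i\in B_l}a_i$ lie in $[2,5]$. If the total weight is below 2, use a single block and let $x'=x$ below.

Round each cumulative sum $x(B_1\cup\dots\cup B_l)$ to an adjacent integer, independently and without bias. Let $\xi_l$ be the rounding error, so that $\xi_0=\xi_k=0$. For $i\in B_l$, put

$$x'_i=x_i+(\xi_l-\xi_{l-1})\,a_i/a(B_l).$$

Then $|x'_i-x_i|\le a_i$, $\mathbf Ex'_i=x_i$, and each $x'(B_l)$ is an integer.

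In each block, independently, apply systematic sampling [16]. That is, lay out consecutive intervals of lengths $x'_i$, listing the players with $x_i\le\frac12$ first. Select the players whose intervals meet a uniformly shifted copy of $\mathbb Z$. The resulting set $S$ has $n$ players, and $\Pr[i\in S]=x_i$.

Call $i$ *exceptional* if it is fielded although $x_i\le\frac12$, or benched although $x_i>\frac12$. This has probability $a_i\le x_i$. Each block has at most $2a(B_l)+2\le12$ exceptional players, and non-adjacent blocks are independent. By Cauchy–Schwarz, for all real numbers $c_i$,

$$\mathbf{Var}\sum_{i\in S}c_i\le36\sum_ix_ic_i^2. \tag{4}$$

**Three sources of variance.** Fix $T$, and let $\rho_i=\frac1n\sum_{j\in T}p_{ij}$. Then $\mathbf EX=\sum_ix_i\rho_i\ge v$. Write $X-\mathbf EX=Y_1+Y_2+Y_3$, where

$$Y_1=\sum_i(x'_i-x_i)\rho_i,\qquad Y_2=\sum_i(\mathbf 1_{i\in S}-x'_i)\rho_i,\qquad Y_3=X-\sum_{i\in S}\rho_i .$$

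Reveal first $\xi$, then $S$, and then the matches. Each $Y_h$ is centered given the earlier stages. Let $V_h$ be its conditional variance, so that $\sigma^2=\mathbf{Var}X=\sum_h\mathbf EV_h$. We claim that

$$\mathbf E|V_h-\mathbf EV_h|=O(\sigma+1). \tag{5}$$

The variance $V_1$ is constant. The variance $V_2$ is a sum of bounded nonnegative terms, the $l$th of which depends only on $\xi_{l-1}$ and $\xi_l$. Hence $\mathbf{Var}V_2=O(\mathbf EV_2)$.

For $V_3$, define the vectors

$$\tilde p_i=(p_{ij}-\rho_i)_{j\in T},\qquad z_i=\frac{\tilde p_i-\frac1n\sum_{i'}x_{i'}\tilde p_{i'}}{\sqrt{n-1}} .$$

They satisfy $\|z_i\|^2\le2$ and $\sum_ix_iz_i=0$. Theorem 1 gives

$$V_3=\sum_{i\in S}w_i-\frac1n\Big\|\sum_{i\in S}z_i\Big\|^2,\qquad w_i=\|z_i\|^2+\frac1n\sum_{j\in T}p_{ij}(1-p_{ij})\in[0,3].$$

By (4), applied to each coordinate, the subtracted term has expectation $O(1)$. By (4) again, the first term has variance $O(\sum_ix_iw_i)=O(\mathbf EV_3+1)$. This proves (5).

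Moreover, (4) and $V_3\le3n$ give $\sigma^2=O(n)$. Part 2 of the theorem follows from Chebyshev's inequality.

**The median.** Consider any sequence of instances and sets $T$ along which $\sigma\to\infty$. Conditionally on the earlier stages, $Y_1$ and $Y_2$ are sums of independent, bounded, centered variables. By the Berry–Esseen theorem and Theorem 1, the conditional distribution function of each $Y_h/\sqrt{V_h}$ is within $O(1/\sqrt{V_h})$ of $\Phi$.

For each fixed real $\lambda$, it follows that

$$\mathbf E\big[e^{\mathrm i\lambda Y_h/\sigma}\mid\text{earlier stages}\big]-e^{-\lambda^2V_h/(2\sigma^2)}\to0$$

in probability. Indeed, both terms tend to 1 when $V_h\le\sigma$. The normal approximation applies when $\sigma<V_h\le2\sigma^2$. The remaining case has vanishing probability by (5).

By (5), we may also replace $V_h$ with $\mathbf EV_h$ in the exponent. Conditioning successively then gives $\mathbf Ee^{\mathrm i\lambda(X-\mathbf EX)/\sigma}\to e^{-\lambda^2/2}$.

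Since the sequence was arbitrary, there is $\sigma_0=\sigma_0(\varepsilon)$ such that $\Pr[X\ge\mathbf EX]\ge\frac12-\varepsilon$ whenever $\sigma\ge\sigma_0$. For $\sigma<\sigma_0$, Chebyshev's inequality gives $\Pr[X\ge\mathbf EX-2\sigma_0]\ge\frac34$. This proves part 1. ∎

### Proof of Lemma 1

**Polynomials.** Take a one-tape machine for the language that halts within $2^k$ steps on a cyclic tape of $2^k$ cells, where $k$ is polynomial in the input length. Store the state in the cell under the head, and let halting configurations repeat. Assume that the machine accepts exactly when cell 0 finally holds a symbol $\mathsf{acc}$. Each new symbol is a fixed function $\psi$ of three adjacent old symbols.

Identify the symbols with elements of a finite field $\mathbb F$, the blank being 0. Identify the cells with $\{0,1\}^k$, and let $C_t:\mathbb F^k\to\mathbb F$ be the multilinear extension of configuration $t$.

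Adding or subtracting 1 modulo $2^k$ extends to polynomial maps $z\mapsto z^\pm$ of degree at most $k$, and $\psi$ extends to a polynomial of constant degree. To obtain $C_{t+1}$, first form $\psi(C_t(z^-),C_t(z),C_t(z^+))$. Then, for $i=1,\dots,k$, replace the current polynomial $P$ by

$$(1-z_i)P|_{z_i=0}+z_iP|_{z_i=1}.$$

This gives polynomials $P_0,\dots,P_H$ of degree at most $d=O(k^2)$, where $H=(k+1)2^k$. They have three properties.

- $P_0$ can be evaluated in polynomial time.
- The machine accepts exactly when $P_H(0)=\mathsf{acc}$.
- $P_{h+1}(z)$ is a function of the values of $P_h$ at three points. The points and the function are computable in polynomial time from $(h,z)$.

Choose $\mathbb F$ of characteristic 2 with $4dH\le|\mathbb F|\le2^{O(k)}$. Let $\gamma_{h,z}:\mathbb F\to\mathbb F^k$ be the curve of degree at most 2 that passes through the three points at three fixed parameters.

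For a univariate polynomial $p$ of degree at most $2d$, let $\phi_{h,z}(p)$ be the result of applying the above function to the values of $p$ at these parameters. Then $\phi_{h,z}(P_h\circ\gamma_{h,z})=P_{h+1}(z)$.

**Equations.** Introduce variables $y(h,z,a)$ for $a\in\mathbb F$, and $w(h,z,p)$ for $p$ as above. Let $y^*=y(H,0,\mathsf{acc})$. For all $h<H$, $z\in\mathbb F^k$ and $a,s\in\mathbb F$, impose

$$y(0,z,a)=0\quad\text{if }a\ne P_0(z), \tag{6}$$

$$y(h,\gamma_{h,z}(s),a)=\sum_{p:\ p(s)=a}w(h,z,p), \tag{7}$$

$$y(h+1,z,a)=\sum_{p:\ \phi_{h,z}(p)=a}w(h,z,p). \tag{8}$$

The indicators of $a=P_h(z)$ and $p=P_h\circ\gamma_{h,z}$ form a solution. If the machine accepts, it has $y^*=1$.

Now take a nonnegative vector that satisfies each equation to within $\delta=1/(7H|\mathbb F|)$. Let

$$e_h=\max_z\sum_{a\ne P_h(z)}y(h,z,a).$$

By (6), $e_0\le|\mathbb F|\delta$. Fix $(h,z)$, and let $W$ be the sum of $w(h,z,p)$ over all $p\ne P_h\circ\gamma_{h,z}$. Each such $p$ agrees with $P_h\circ\gamma_{h,z}$ in at most $2d$ places. Summing (7) over the incorrect values $a$ and averaging over $s$ gives

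$$(1-2d/|\mathbb F|)\,W\le e_h+|\mathbb F|\delta .$$

By (8), the incorrect values at $(h+1,z)$ have total mass at most $W+|\mathbb F|\delta$. Therefore

$$e_{h+1}\le\frac{e_h+2|\mathbb F|\delta}{1-1/(2H)},$$

and so $e_H\le2(2H+1)|\mathbb F|\delta<1$. If the machine rejects, then $y^*\le e_H<1$.

**Short equations.** Let $V$ be the number of variables so far. Add a variable $o$ with the equation $o=o+o$.

Replace each of (6)–(8) by a chain of $V$ partial sums that starts at $o$ and ends at the left-hand side. Step $i$ adds the $i$th variable if it occurs on the right-hand side, and adds $o$ otherwise.

The 0/1 solution extends to the partial sums. Errors of $\delta_0$ in the new equations give errors of at most $(2V+1)\delta_0$ in the old ones, so we take $\delta_0=\delta/(2V+1)$.

All names have polynomial length, and each equation is computable from its name in polynomial time. Padding with unused variables and repeated equations makes both counts equal to $2^\ell$. ∎

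### Proof of Lemma 2

**A covering program.** Start with the system of Lemma 1. A *constraint* is a set of nonnegative variables whose sum must be at least 1.

For each variable $y$, add a complementary variable $\bar y$ and the constraint $\{y,\bar y\}$. For each equation $y''=y+y'$, write $(\lambda_1,\lambda_2,\lambda_3)=(y,y',\bar y'')$. Add new variables $a_1,a_2,a_3$ and the constraints

$$\{a_1,a_2,a_3\},\qquad\{a_i,\bar\lambda_i\},\qquad\{\lambda_i\}\cup\{a_l:l\ne i\}\qquad(i=1,2,3).$$

Finally, add the constraint $\{y^*\}$. Let $\mathrm{opt}$ be the least possible sum of all variables.

The groups $\{y,\bar y\}$ and $\{a_1,a_2,a_3\}$ partition the variables into $M=2^{\ell+1}$ constraints. Hence $\mathrm{opt}\ge M$. A 0/1 solution with $y^*=1$ attains $M$, by setting $\bar y=1-y$ and $a_i=\lambda_i$.

Conversely, suppose that $\mathrm{opt}\le M+\zeta$, where $\zeta=\delta_0/5$. Then every group has sum in $[1,1+\zeta]$, and the remaining constraints give $|a_i-\lambda_i|\le\zeta$. It follows that $|y+y'-y''|\le5\zeta=\delta_0$ for every equation, and that $y^*\ge1$. By Lemma 1, the word is in the language.

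Consider the game in which the hider picks a constraint, the seeker picks a variable, and the seeker wins if the constraint contains the variable. Rescaling the seeker's mixed strategies shows that its value is $1/\mathrm{opt}$. We take $g_1=1/M$ and $g_0=1/(M+\zeta)$. It remains to express this game as a guessing game.

**Encoding.** Give the variables five colors, according to the roles $y,\bar y,a_1,a_2,a_3$. Each constraint has at most one variable of each color. Index the constraints by bit strings $k$ of a fixed length, repeating constraints where necessary.

Let $f_i(k)$ be the name of the variable of color $i$ in constraint $k$. If there is none, let it be a dummy name that encodes $k$. All names have the same polynomial length $\ell'$.

Choose a prime $A\in[10\ell',20\ell']$. Read the bits of a name as the coefficients of a polynomial of degree less than $\ell'$ over $\mathbb F_A$. A polynomial-size circuit of fan-in two maps $k$ to all evaluations of the five polynomials. Let $w$ be the number of its inputs and gates.

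The guessing game has alphabet $\mathbb F_A$, and $j=2wA$. It has two kinds of cells.

- There are $w$ *work cells*. An input cell holds one bit, and a gate cell holds the bits entering its gate. Forbidden pairs exclude unused symbols and enforce consistency along each wire.
- There are five *registers* of $j$ cells each. Register $i$ holds $2w$ copies of each of the $A$ evaluations of $f_i(k)$. Forbidden pairs tie each of these cells to the gates that output its bits.

The solutions correspond exactly to the strings $k$. By guessing all of register $i$, the seeker can simulate the choice of any variable of color $i$.

Conversely, any $j$ cells include at least $j/2$ register cells, and hence at least $j/10$ cells of some register $i$. These cover at least $A/10\ge\ell'$ evaluation points. Therefore all solutions that agree with the guess have the same name $f_i(k)$.

If this is the name of a variable, choosing that variable does at least as well as the guess. If it is a dummy name, it determines $k$, and any variable of constraint $k$ does at least as well. Hence $g=1/\mathrm{opt}$. ∎
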